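# Policy learning with current practice as the benchmark under truncation by death

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are truncated by death, a policy can be chosen to minimize worst-case regret against a benchmark while preserving the benchmark's survival rate. Existing guarantees take the benchmark as known. Current practice, the most natural benchmark, is the propensity score and must be learned. We determine what this costs. If the propensity score is unrestricted, no sample size helps, and the best guarantee equals the minimax regret against an oracle. If it is $\gamma$-smooth in $d$ dimensions, the best rate for the excess worst-case regret is $n^{-\gamma/(2\gamma+d)}$, even when all other nuisance functions are known. The best rate for the regret actually incurred is $n^{-1/2}+n^{-\gamma/d}$. No learner attains both. We derive the trade-off, including its logarithmic factor: for $0<r<\gamma/(2\gamma+d)$, holding the first risk to $n^{-r}$ makes the best order of the second $n^{-1/2}+(n^{1-2r}\log n)^{-\gamma/d}$. The conflict disappears if the policy may see the treatment that current practice would assign.

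**Keywords:** minimax regret, natural treatment value, partial identification, principal stratification, propensity score

## 1 Introduction

A new treatment policy is usually judged against the way patients are treated now. In critical care this comparison is difficult, because outcomes such as organ function do not exist for patients who die. Principal stratification restricts the comparison to patients who would survive under either treatment (Frangakis and Rubin, 2002). Their mean outcome is only partially identified (Zhang and Rubin, 2003).

Huang and Jiang (2026) minimize the worst-case regret in this mean relative to a benchmark, subject to matching the benchmark's survival rate. Their optimal policy compares two priority scores with a threshold. It treats when both scores are above the threshold, withholds treatment when both are below, and otherwise copies the benchmark.

Their theory takes the benchmark as given. Their sepsis application also uses current practice, represented by a fitted propensity score, and the resulting policy copies it for 1335 of 1429 patients. These patients contribute nothing to the reported regret, because the same fit serves as both policy and benchmark. Against actual practice, an error in either direction counts as a loss. We therefore ask what can be guaranteed when the benchmark must itself be learned.

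We first leave the propensity score unrestricted (Section 3). At every sample size, the best guarantee equals the minimax regret against an oracle who knows the unidentified outcome regression. We give the policy that attains it. This policy extends the fractional rule of Manski (2007) to a survival constraint.

We then consider a smooth propensity score (Section 4). A rule that can see and override the clinician's decision attains the root-$n$ rate under the usual second-order conditions. Rules of this type are due to earlier work in other settings (Stensrud et al., 2024; Ghoummaid and Shalit, 2024; Lin and Syrgkanis, 2026). Our main result, Theorem 3, concerns rules that use covariates alone. Their worst-case regret and their actual regret have different minimax rates, and optimizing either costs a power of $n$ in the other. We prove matching upper and lower bounds on this trade-off.

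Related methods use a specified benchmark, an oracle, or a worst-case value (Kallus and Zhou, 2021; Ben-Michael et al., 2024; Park et al., 2026). Closest to our question, Simão et al. (2020) bound from above the cost of an estimated baseline in finite Markov decision processes. The statistical mechanism is related to the plug-in property of Bickel and Ritov (2003) and to lower bounds on the bias–variance trade-off (Low, 1995; Derumigny and Schmidt-Hieber, 2023). Regret involves absolute error, which variance bounds do not control from below. A nonlinear estimator in fact gains a logarithmic factor over the usual undersmoothing rate.

Section 5 discusses what remains open, and the Supplementary Material contains all proofs. We write $u_+=\max(u,0)$ and use $\mathbb P_n$ for an empirical mean. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$ and hide constants that depend neither on $n$ nor on the law within the model.

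## 2 Notation and assumptions

We observe $n$ independent copies of $(X,Z,S,SY)$. Here $X$ denotes covariates, and the treatment $Z$, survival $S$ and outcome $Y$ are binary. The potential outcome $Y(z)$ is defined when $S(z)=1$. Let
$$e(x)=\mathbb P(Z=1\mid x),\quad p_z(x)=\mathbb P(S=1\mid Z=z,x),\quad \mu_z(x)=\mathbb E(Y\mid S=1,Z=z,x).$$
Put $\Delta=p_1-p_0$. Let $\theta=(\mathbb P_X,p_0,p_1,\mu_0,\mu_1)$ collect all of the observed law except $e$.

**Assumption 1 (Unconfoundedness and monotonicity).** Given $X$, the treatment is independent of the potential survival indicators and outcomes. Also $0<e(X)<1$ and $S(1)\ge S(0)$.

**Assumption 2 (Regularity).** For a constant $c_0\in(0,1/4]$, $X$ has a density on $[0,1]^d$ with values in $[c_0,1/c_0]$, and $p_0(x),\Delta(x)\ge c_0$ for all $x$.

A policy is a measurable function $\pi:[0,1]^d\to[0,1]$. Its survivor average utility $V(\pi)$ is its mean outcome among always-survivors, who have $S(0)=S(1)=1$. Its protected survival rate $B(\pi)$ is its survival rate among units with $S(1)>S(0)$. Let $m_{11}(x)$ be the conditional mean of $Y(1)$ among always-survivors, and define
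$$\rho=\frac{p_0(m_{11}-\mu_0)}{\Delta},\qquad d\nu=\frac{\Delta\,d\mathbb P_X}{\mathbb E\Delta(X)},\qquad \kappa=\frac{\mathbb E\Delta(X)}{\mathbb Ep_0(X)}.$$
Writing $V_\rho$ to display the unidentified component, we have
$$V_\rho(\pi)-V_\rho(\pi')=\kappa\int(\pi-\pi')\rho\,d\nu,\qquad B(\pi)=\int\pi\,d\nu.$$

By Theorem 1 of Huang and Jiang (2026), the functions $\rho$ compatible with the observed law are exactly those between the priority scores
$$\rho_L=\frac{(p_1\mu_1-\Delta)_+-p_0\mu_0}{\Delta},\qquad \rho_U=\frac{\min(p_1\mu_1,p_0)-p_0\mu_0}{\Delta}.$$
All suprema over $\rho$ refer to this set. Both scores are bounded in absolute value by $M=1/c_0$, and $w=\rho_U-\rho_L$ lies in $[0,1]$. The worst-case regret against a benchmark $\varpi$ is
$$R_{\sup}(\pi,\varpi)=\sup_\rho\{V_\rho(\varpi)-V_\rho(\pi)\}=\kappa\int\{(\varpi-\pi)_+\rho_U-(\pi-\varpi)_+\rho_L\}\,d\nu.$$

We merge the two scores into $s(x,z)=z\rho_U(x)+(1-z)\rho_L(x)$ and write
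$$\delta^s_{t,\alpha}=\mathbf 1(s>t)+\alpha\mathbf 1(s=t),\qquad \delta\circ\varpi=\varpi\,\delta(\cdot,1)+(1-\varpi)\,\delta(\cdot,0).$$
The following lemma restates their Theorem 4 with a general survival level.

**Lemma 1.** For any $\varpi$ and $b\in[0,1]$, there is $(\eta,\alpha)\in[-M,0]\times[0,1]$ such that $\delta^*=\delta^s_{\eta,\alpha}$ and $\pi^*=\delta^*\circ\varpi$ satisfy $B(\pi^*)\ge b$ and $\eta\{B(\pi^*)-b\}=0$. Any such $\pi^*$ minimizes $R_{\sup}(\pi,\varpi)$ subject to $B(\pi)\ge b$.

Unless stated otherwise, we take $\varpi=e$ and $b=B(e)$. Then $R^*=R_{\sup}(\pi^*,e)\le0$ is the guarantee available when current practice is known.

**Example 1.** Let $p_0=1/2$, $p_1=3/4$ and $\mu_0=\mu_1=1/2$. Then $\rho_U=-\rho_L=\kappa=1/2$. For every $e$ we may take $\eta=0$, with $\pi^*=e$ and $R^*=0$.

## 3 Policy learning with an unrestricted benchmark

### 3.1 The cost of imperfect imitation

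On the ambiguous set $\mathcal A=\{\rho_L<\eta<\rho_U\}$, the optimal policy equals $e$. Departures from $e$ on this set have a first-order cost.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold. Let $f$ vanish outside $\mathcal A$ and satisfy $\rho_L\le\eta+f\le\rho_U$ on $\mathcal A$. There is a compatible $\rho$ such that, for every $\pi$,
$$V_\rho(e)-V_\rho(\pi)-R^*\ \ge\ \kappa\int(e-\pi)f\,d\nu+\kappa\eta\{B(e)-B(\pi)\}.$$

In particular, a feasible policy has excess worst-case regret at least
$$\kappa\int_{\mathcal A}\min(\rho_U-\eta,\ \eta-\rho_L)\,|\pi-e|\,d\nu.$$
A margin condition does not reduce this term, since scores far from the threshold make it larger.

### 3.2 The exact minimax guarantee

A *stand-alone learner* maps the sample to a policy $\hat\pi(x)$. In this subsection it is also told $\theta$ and the survival level $b=B(e)\in(0,1)$. Let $\mathcal E(b)$ contain all propensity scores with values in $(0,1)$ and $B(e)=b$.

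The minimax regret against an oracle with survival level $b$ is
$$\mathcal R_b=\inf_{B(\pi)\ge b}\ \sup_\rho\Big\{\max_{B(q)=b}V_\rho(q)-V_\rho(\pi)\Big\}.$$
Let $\varpi_t$ equal $1$ if $t\le\rho_L$, equal $(\rho_U-t)/w$ if $\rho_L<t<\rho_U$, and equal $0$ otherwise.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

(a) For every $n$, with the infimum over stand-alone learners that always satisfy $B(\hat\pi)\ge b$,
$$\inf_{\hat\pi}\ \sup_{e\in\mathcal E(b)}\mathbb E\,R_{\sup}(\hat\pi,e)=\mathcal R_b.$$

(b) We have
$$\mathcal R_b=\min_{|t|\le M}\Big[\kappa tb+\kappa\int\{(\rho_L-t)_+-\varpi_t\rho_L\}\,d\nu+\min_{B(\pi)\ge b}R_{\sup}(\pi,\varpi_t)\Big].$$
At a minimizing $t$, the policy of Lemma 1 with benchmark $\varpi_t$ and level $b$ attains $\mathcal R_b$.

(c) $\mathcal R_b\le\kappa b(1-b)$, with equality in Example 1 when $b\le1/2$.

In Example 1 with $b=1/2$, knowing the benchmark guarantees no loss. Without that knowledge, the best guarantee is a loss of $1/8$ in survivor average utility, however large the sample. The minimax policy ignores the data and has two thresholds. The threshold $t$ prices the oracle's survival constraint, and $\eta$ prices the learner's.

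## 4 Policy learning with a smooth benchmark

### 4.1 Formulation of two risks

Let $\theta$ range over a set $\Theta$ satisfying Assumption 2. Let $e$ range independently over
$$\mathcal E_\gamma=\{e:\ c_0\le e\le1-c_0,\ \|e-1/2\|_{C^\gamma}\le H\},$$
where $\gamma,H>0$ and the Hölder norm uses derivatives up to order $\lceil\gamma\rceil-1$. The shortfall from the utility and survival guarantees is
$$\mathcal L_\rho(\pi)=\{V_\rho(e)-V_\rho(\pi)-R^*\}_++\{B(e)-B(\pi)\}_+.$$
We define the *certified risk* and the *actual risk* by
$$\mathsf C(\hat\pi)=\sup_{\theta,e}\ \mathbb E\sup_\rho\mathcal L_\rho(\hat\pi),\qquad \mathsf A(\hat\pi)=\sup_{\theta,e}\ \sup_\rho\ \mathbb E\,\mathcal L_\rho(\hat\pi).$$

The certified risk combines the excess worst-case regret and the constraint violation studied by Huang and Jiang (2026). It is what someone who knew the observed law could vouch for. The actual risk evaluates the deployed policy at the true $\rho$, which is arbitrary but does not depend on the sample. The positive parts prevent gains in one sample from offsetting losses in another. Aradillas Fernández et al. (2024) study a related difference in timing for robust Bayes rules.

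### 4.2 Rules that override current practice

Suppose that the treatment $Z$ proposed by current practice is visible at deployment and follows the same law as in the sample. An override rule treats with probability $\delta(X,Z)$. By Assumption 1, it has the same utility and survival rate as the policy $\delta\circ e$.

**Estimator 1.** The override rule is built in three steps.

- Step 1: On half of the sample, fit $\check e\in[c_0,1-c_0]$, $\hat p_z\in[0,1]$ and $\hat s\in[-M,M]$.
- Step 2: On the other half, estimate the change in survival by
$$\hat D(\delta)=\mathbb P_n\Big[\{\delta(X,Z)-Z\}(\hat p_1-\hat p_0)+(\delta\circ\check e-\check e)\Big\{\frac{Z(S-\hat p_1)}{\check e}-\frac{(1-Z)(S-\hat p_0)}{1-\check e}\Big\}\Big].$$
- Step 3: Return $\hat\delta=\delta^{\hat s}_{t,\alpha}$. Use $(t,\alpha)=(0,0)$ if $\hat D\ge0$ there. Otherwise use a zero of $\hat D$ in $[-M,0]\times[0,1]$, or $(-M,1)$ if there is none.

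Define the second-order remainder
$$\mathrm{Rem}_n=\mathbb E\Big\{\|\check e-e\|_2\sum_{z=0,1}\|\hat p_z-p_z\|_2+\|\hat s-s\|_\infty^{1+\beta}\Big\}.$$

**Assumption 3.** Uniformly over the model:

(a) For some $\beta\ge0$ and all $u>0$, $\mathbb P(|\rho_L-\eta|\le u)+\mathbb P(|\rho_U-\eta|\le u)\le Cu^\beta$.

(b) $\mathrm{Rem}_n\lesssim n^{-1/2}$.

These conditions parallel the margin and product-rate conditions of Huang and Jiang (2026). Part (a) is empty when $\beta=0$. Part (b) holds if $\theta$ is known, or if $p_z$ and $s$ can be estimated at the root-$n$ rate.

**Theorem 2.** Suppose that Assumptions 1, 2 and 3(a) hold and $c_0\le e\le1-c_0$. Then
$$\mathbb E\sup_\rho\mathcal L_\rho(\hat\delta\circ e)\lesssim n^{-1/2}+\mathrm{Rem}_n.$$

The propensity error enters only through a product, and under Assumption 3 both risks are $O(n^{-1/2})$. The bound also gives a rate for the constraint violation and contains no threshold estimation error.

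### 4.3 Estimation of stand-alone policies

A stand-alone learner must replace the clinician by an imitation $\hat e$. We build it from *interpolators*. Given a block of $m$ observations, the interpolator $F(x)$ passes a polynomial exactly through the treatments of a fixed number of patients near $x$. When $\gamma\le1$, it copies one nearby patient's treatment. Section S4.1 gives the definition and shows that $F$ is bounded and has bias $O(m^{-\gamma/d})$.

Let $r^*=\gamma/(2\gamma+d)$, and fix a target exponent $r\in[0,r^*]$ for the certified risk.

**Estimator 2.** The stand-alone policy is built in three steps.

- Step 1: Apply Estimator 1 to half of the sample to obtain $\hat\delta$.
- Step 2: Compute $\hat e$ from disjoint blocks of the other half as follows, and truncate it to $[0,1]$.
  - (a) If $r=r^*$, or if $r>0$ and $(1-2r)\gamma/d\ge1/2$, average the interpolators of $\lceil n^{2r}\rceil$ equal blocks.
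  - (b) For other $r>0$, use half of these observations for a pilot $\tilde e$, given by (a) with $r=r^*$. Split the rest into $k=\lceil n^{2r}/(\zeta\log n)\rceil$ equal blocks and use $\tilde e+\Gamma$, where
$$\Gamma=n^{-r}\sum_{l=0}^J\chi_l\Pi_l,\qquad \Pi_l=\prod_{j=1}^k\Big\{1+\frac{l\,n^r}{k}(F_j-\tilde e)\Big\}.$$
  The weights solve $\sum_l\chi_l\,l^i=\mathbf 1(i=1)$ for $i=0,\dots,J$. The constants $J$ and $\zeta$ are fixed in Section S4.3.
  - (c) If $r=0$, combine interpolators with the sequential weights of Section S4.4.
- Step 3: Return $\hat\pi=\hat\delta\circ\hat e$.

The correction $\Gamma$ is a finite difference whose mean is almost that of $F_j-\tilde e$. Each product is positive and has mean near one. Hence $\mathbb E|\Gamma|=O(n^{-r})$, although an average of the same $k$ blocks would fluctuate by $n^{-r}\sqrt{\log n}$. We can therefore use larger blocks, which have smaller bias.

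### 4.4 Statistical guarantees and lower bounds

The lower bounds require that the optimal policy copy current practice somewhere.

**Assumption 4.** For at least one $\theta\in\Theta$, there are a cube $\mathcal Q$ and $c_1>0$ such that $\rho_L+c_1\le\eta\le\rho_U-c_1$ on $\mathcal Q$, where $\eta$ is a threshold of Lemma 1 for $e\equiv1/2$.

Example 1 satisfies this condition. Define
$$\phi_n(r)=n^{-1/2}+\big\{n^{1-2r}(1+r\log n)\big\}^{-\gamma/d}.$$

**Theorem 3.** Suppose that Assumptions 1 to 4 hold, and consider stand-alone learners.

(a) The two minimax rates are
$$\inf_{\hat\pi}\mathsf C(\hat\pi)\asymp n^{-\gamma/(2\gamma+d)},\qquad \inf_{\hat\pi}\mathsf A(\hat\pi)\asymp n^{-1/2}+n^{-\gamma/d}.$$

(b) For fixed $r\in[0,r^*]$, every sequence of learners with $\mathsf C(\hat\pi)=O(n^{-r})$ has $\mathsf A(\hat\pi)\gtrsim\phi_n(r)$.

(c) For fixed $r\in[0,r^*)$, Estimator 2 has $\mathsf C(\hat\pi)=O(n^{-r})$ and $\mathsf A(\hat\pi)=O\{\phi_n(r)\}$.

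The lower bounds hold even if $\theta$ is known and the learner is randomized.

The certified risk has the rate of nonparametric regression (Stone, 1982). Because this persists when $\theta$ is known, no doubly robust correction can restore the root-$n$ guarantee. The actual risk has the rate of noiseless interpolation (Kohler and Krzyżak, 2013), down to a floor of $n^{-1/2}$. It can reach that floor exactly when $\gamma\ge d/2$.

Parts (b) and (c) show that the two goals conflict. Any learner with optimal certified risk has actual risk at least of order $n^{-r^*}(\log n)^{-\gamma/d}$. With five covariates and $\gamma=2$, this is $n^{-2/9}$ up to a logarithm, whereas $n^{-2/5}$ is attainable. Conversely, when $\gamma\le d/2$, no learner with optimal actual risk has a certified risk that decays like a power of $n$.

In the least favorable laws, the fine detail of current practice is informed: clinicians treat slightly more often exactly where treatment helps always-survivors more. A smooth fit erases this detail. Interpolation preserves it on average, but adds noise that the worst-case criterion counts as a loss.

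## 5 Discussion

The results favor deploying the two-score policy as an override of clinicians' decisions when that is possible. Otherwise, a regret computed against a fitted propensity score omits a first-order term. We have not assessed the size of that term in data, and the constants in Estimator 2 are chosen for the proofs.

Three questions remain. First, at the endpoint $r=r^*$, our upper and lower bounds on the actual risk differ by $(\log n)^{\gamma/d}$. Second, we leave $m_{11}$ unrestricted, as Huang and Jiang (2026) do, and smoothness of $m_{11}$ should weaken the trade-off. Third, the guarantee for override rules assumes that clinicians' proposals do not change once they can be overridden.

# Supplementary Material

## S1 Proofs of Lemma 1 and Proposition 1

Let $\bar\nu$ be the law of $(x,z)$ with $x\sim\nu$ and $z\sim\mathrm{Bernoulli}\{\varpi(x)\}$, so that $B(\delta\circ\varpi)=\int\delta\,d\bar\nu$. If $\bar\nu(s>0)\ge b$, take $(\eta,\alpha)=(0,0)$. Otherwise take $\eta\in[-M,0]$ with $\bar\nu(s>\eta)\le b\le\bar\nu(s\ge\eta)$, and choose $\alpha$ so that $B(\pi^*)=b$.

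Let $\rho^*$ be the pointwise median of $\rho_L$, $\eta$ and $\rho_U$. If $\delta^*(x,0)>0$, then $\rho^*=\rho_L$. If $\delta^*(x,1)<1$, then $\rho^*=\rho_U$. For every $\delta$ and compatible $\rho$,
$$V_\rho(\varpi)-V_\rho(\delta\circ\varpi)=\kappa\int(z-\delta)\rho\,d\bar\nu\le\kappa\int(z-\delta)s\,d\bar\nu, \tag{S1}$$
and equality holds at $(\delta^*,\rho^*)$. Thus $\rho^*$ attains $R_{\sup}(\pi^*,\varpi)$.

Moreover, $\pi^*=1$ where $\rho^*>\eta$, and $\pi^*=0$ where $\rho^*<\eta$. For every $\pi$, it follows that
$$V_{\rho^*}(\varpi)-V_{\rho^*}(\pi)-R_{\sup}(\pi^*,\varpi)=\kappa\int(\pi^*-\pi)\rho^*d\nu\ge\kappa\eta\{b-B(\pi)\}.$$
The right side is nonnegative for feasible $\pi$, which proves Lemma 1. Since $\rho^*=\eta$ on $\mathcal A$, taking $\rho=\rho^*+f$ proves Proposition 1. $\square$

## S2 Proof of Theorem 1

Define
$$G(\pi,q)=\kappa\int\{q(1-\pi)\rho_U-(1-q)\pi\rho_L\}\,d\nu.$$
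The integrand of $R_{\sup}(\pi,q)$ is convex in $q$. Hence $R_{\sup}(\pi,q)\le G(\pi,q)$, with equality when $q$ takes values in $\{0,1\}$.

The sets $\{B(\pi)\ge b\}$ and $\{B(q)=b\}$ are convex and weakly compact in $L_2(\nu)$, and $G$ is affine and weakly continuous in each argument. Sion's minimax theorem gives a value $v=\min_\pi\max_qG=\max_q\min_\pi G$. Write $\mathcal M$ for the left side of (a). Since a learner may ignore the data,
$$\mathcal M\le\inf_\pi\sup_qR_{\sup}(\pi,q)=\mathcal R_b\le v.$$

To prove $\mathcal M\ge v$, we use a rough prior in the manner of Robins and Ritov (1997). Fix $q$ with $B(q)=b$. Partition the covariate space into finitely many cells of $\nu$-mass at most $u$, on each of which $q$ varies by at most $u$. Let $\omega$ be constant on cells, with independent Bernoulli values whose means are the $\nu$-averages of $q$.

Draw the sample with propensity score $\omega$. Given the sample, the values on unvisited cells retain their prior law. The visited cells have mass at most $nu$. Therefore
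$$\mathbb ER_{\sup}(\hat\pi,\omega)=\mathbb EG(\hat\pi,\omega)\ge\min_\pi G(\pi,q)-C(n+1)u.$$

Now fix $\varepsilon\in(0,1)$ and put $e_\omega=(1-\varepsilon)\omega+b-(1-\varepsilon)B(\omega)$. The variable $B(\omega)$ has mean $b$ and variance at most $u$. With probability tending to one as $u\to0$, the constant $b-(1-\varepsilon)B(\omega)$ lies in $(0,\varepsilon)$. In that case $e_\omega\in\mathcal E(b)$ and $|e_\omega-\omega|\le\varepsilon$, so the two sample laws differ by at most $n\varepsilon$ in total variation.

The regret is bounded and Lipschitz in its benchmark. Letting $u\to0$ and then $\varepsilon\to0$ gives $\mathcal M\ge\min_\pi G(\pi,q)$. Maximizing over $q$ proves (a).

For (b), write $G/\kappa=\int q(\rho_U-\pi w)\,d\nu-\int\pi\rho_L\,d\nu$. Placing the mass of $q$ on the largest values of $\rho_U-\pi w$ gives
$$\max_qG(\pi,q)=\kappa\min_{|t|\le M}\Big[tb+\int\{(\rho_U-\pi w-t)_+-\pi\rho_L\}\,d\nu\Big].$$
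The three cases in the definition of $\varpi_t$ give
$$(\rho_U-\pi w-t)_+=w(\varpi_t-\pi)_++(\rho_L-t)_+.$$
Also $R_{\sup}(\pi,\varpi_t)=\kappa\int\{w(\varpi_t-\pi)_++(\varpi_t-\pi)\rho_L\}\,d\nu$. Substitute these identities and exchange the minima over $\pi$ and $t$. The resulting function of $t$ is Lipschitz, so its minimum is attained. This proves (b).

For (c), $\min_\pi G(\pi,q)\le G(q,q)=\kappa\int q(1-q)w\,d\nu\le\kappa b(1-b)$ by Jensen's inequality. In Example 1, $q\equiv b$ gives $G=\kappa\{b+(1-2b)B(\pi)\}/2$. This is at least $\kappa b(1-b)$ when $b\le1/2$. $\square$

## S3 Proof of Theorem 2

Condition on the first half of the sample. Let $D(\delta)=\mathbb E\{(\delta\circ e-e)\Delta\}$, $u=\delta\circ e-e$ and $\check u=\delta\circ\check e-\check e$. The bias of $\hat D(\delta)$ is the mean of
$$(p_1-\hat p_1)\Big(\check u\,\frac e{\check e}-u\Big)-(p_0-\hat p_0)\Big(\check u\,\frac{1-e}{1-\check e}-u\Big).$$
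Both large brackets are $O(|\check e-e|)$.

The summand of $\hat D$ is affine in $\delta(X,0)$ and $\delta(X,1)$ with bounded coefficients. Level sets of a fixed function form a VC class, so the expected supremum of the centered process is $O(n^{-1/2})$. Thus
$$\xi=\frac{\sup_{t,\alpha}|(\hat D-D)(\delta^{\hat s}_{t,\alpha})|}{\mathbb E\Delta(X)}$$
satisfies $\mathbb E\xi\lesssim n^{-1/2}+\mathrm{Rem}_n$.

As $t$ decreases and $\alpha$ sweeps through each tie, $\hat D$ changes continuously. If it starts negative and has no zero, it is still negative at $\delta\equiv1$. In all three cases of Step 3, therefore,
$$\int\hat\delta\,d\bar\nu\ge b-\xi,\qquad\text{and}\qquad\int\hat\delta\,d\bar\nu\le b+\xi\ \text{ if }t<0. \tag{S2}$$

Put $K=\int(\delta^*-\hat\delta)s\,d\bar\nu$, $N=\int|\delta^*-\hat\delta|\,d\bar\nu$ and $\varepsilon=\|\hat s-s\|_\infty$. By (S1) and (S2), $\sup_\rho\mathcal L_\rho\le\kappa K_++\xi$.

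Since $(\delta^*-\hat\delta)(\hat s-t)\le0$, (S2) gives $K\le M\xi+\varepsilon N$. Since $(\delta^*-\hat\delta)(s-\eta)\ge0$, and $\int\delta^*d\bar\nu=b$ when $\eta<0$, we also have
$$\int|\delta^*-\hat\delta|\,|s-\eta|\,d\bar\nu\le K+M\xi.$$
Splitting according to whether $|s-\eta|\le2\varepsilon$ yields
$$2\varepsilon N\le2\varepsilon\,\bar\nu(|s-\eta|\le2\varepsilon)+K+M\xi.$$
Hence $K\le3M\xi+C\varepsilon^{1+\beta}$ by Assumption 3(a). Taking expectations completes the proof. $\square$

## S4 Proof of Theorem 3: upper bounds

For an imitation $\hat e$, define its strong and weak errors by
$$\mathsf S=\sup_{\theta,e}\mathbb E\int|\hat e-e|\,dx,\qquad \mathsf W=\sup_{\theta,e}\ \sup_{|f|\le1}\mathbb E\Big|\int(\hat e-e)f\,dx\Big|.$$
We have $\hat\pi-\hat\delta\circ e=(\hat e-e)\{\hat\delta(\cdot,1)-\hat\delta(\cdot,0)\}$. The resulting changes in $V_\rho$ and $B$ are integrals of $\hat e-e$ against bounded functions. For fixed $\rho$, these functions are independent of $\hat e$. Theorem 2 and Assumption 3 give
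$$\mathsf C(\hat\pi)\lesssim n^{-1/2}+\mathsf S,\qquad \mathsf A(\hat\pi)\lesssim n^{-1/2}+\mathsf W. \tag{S3}$$

We bound variances by the Efron–Stein inequality. It states that the variance of a function of independent observations is at most half the sum of the expected squared changes from resampling one observation at a time.

### S4.1 The interpolator

Choose $Q$ points in the open unit cube at which interpolation by polynomials of degree at most $\lceil\gamma\rceil-1$ has a unique solution. By continuity, there are disjoint boxes around them and a constant $C_0\ge1$ with the following property. For any choice of one point per box, the absolute values of the Lagrange polynomials sum to at most $C_0$ on the cube.

Rescale these boxes to every dyadic cube. Call a cube *full* if each of its boxes contains an observation. For a block of size $m\ge2$, let $h$ be the dyadic side length with $1/m\le h^d<2^d/m$.

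Given $x$, select the smallest full dyadic cube of side at least $h$ that contains $x$. Take the first observation in each box, and let $F(x)$ be the polynomial interpolant of their treatments. If no such cube exists, select the unit cube and put $F(x)=1/2$.

**Lemma S1.** Uniformly over the model and $x$:

(a) $|F(x)|\le C_0$ and $|\mathbb EF(x)-e(x)|\lesssim m^{-\gamma/d}$.

(b) Resampling one observation changes $F$ only on a set $I$ whose volume satisfies $\mathbb E|I|^2\lesssim m^{-2}$.

*Proof.* Say that a cube of side $2^ih$ has level $i$. Even with one observation removed, it fails to be full with probability at most $Q\exp(-c2^{id})$.

Given the covariates, the bias at level $i$ is $O\{(2^ih)^\gamma\}$, because interpolation reproduces the Taylor polynomial of $e$. This bound is trivial for the default value. A level $i\ge1$ is selected only if the preceding cube is not full. Summing over $i$ proves (a).

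For (b), let $C^-(x)$ be the cube selected with the observation removed. The value $F(x)$ can change only if the old or the new covariate lies in $C^-(x)$. For a fixed point $y$, the set $\{x:y\in C^-(x)\}$ lies in the largest selected cube containing $y$. If this cube has level $i\ge1$, then one of the $2^d$ children of the level-$i$ cube containing $y$ is not full. The expected squared volume is therefore at most
$$h^{2d}\Big[1+\sum_{i\ge1}2^{2id}\,2^dQ\exp\{-c2^{(i-1)d}\}\Big]\lesssim m^{-2}.$$
The old and new covariates are independent of $C^-$, which proves (b). $\square$

### S4.2 Averaging

Let $0<r\le r^*$, $k=\lceil n^{2r}\rceil$ and $m\asymp n/k$. The average $\bar F$ has bias $O\{n^{-(1-2r)\gamma/d}\}$, which is $O(n^{-r})$. Its pointwise standard deviation is $O(n^{-r})$.

By Lemma S1(b), the variance of $\int\bar Ff\,dx$ is at most a constant times $km\cdot k^{-2}m^{-2}\asymp1/n$. Since $c_0\le e\le1-c_0$, Hoeffding's inequality shows that truncation is active with probability at most $2\exp(-ck)$. Thus
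$$\mathsf S\lesssim n^{-r},\qquad \mathsf W\lesssim n^{-1/2}+n^{-(1-2r)\gamma/d}.$$
With (S3), this proves the upper bound on the minimax certified risk. It also proves part (c) when $r>0$ and $(1-2r)\gamma/d\ge1/2$.

### S4.3 The product correction

Let $0<r<r^*$ and $\iota=1/2-(1-2r)\gamma/d\in(0,1/2)$. Put $C_1=C_0+1$. Choose integers $J\ge1$ and $L\ge2$, and then $\zeta>0$, such that
$$(r^*-r)(J+1)\ge1/2,\qquad Lr\ge1,\qquad L^2J^2C_1^2\zeta/2\le\iota.$$
Since $n^r/k\to0$, all factors of $\Pi_l$ are positive for large $n$.

Fix $x$, write $\mathbb E'$ for expectation given the pilot, and set $y=n^r(\mathbb EF_1-\tilde e)$. By Lemma S1,
$$|\mathbb EF_1-e|\lesssim(n^{1-2r}\log n)^{-\gamma/d}\lesssim n^{-r^*}. \tag{S4}$$
Hoeffding's lemma for the pilot then shows that every fixed exponential moment of $n^{r^*-r}|y|$ is uniformly bounded.

*Strong error.* Independence of the blocks gives $\mathbb E'\Pi_l=(1+ly/k)^k\le\exp(J|y|)$. Positivity yields $\mathbb E|\Gamma|\lesssim n^{-r}$, and hence $\mathsf S\lesssim n^{-r}$.

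*Bias.* Expand $(1+ly/k)^k$ in powers of $l$. Among the terms of degree at most $J$, the weights $\chi_l$ retain only the linear one. Therefore
$$\mathbb E|\tilde e+\mathbb E'\Gamma-\mathbb EF_1|\lesssim\mathbb E\{|y|^{J+1}\exp(J|y|)\}\lesssim n^{-1/2}. \tag{S5}$$

*Truncation.* For $1\le i\le L$, the inequality $1+u\le\exp(u)$ and Hoeffding's lemma give
$$\mathbb E'\Pi_l^i\le\exp\Big(iJ|y|+\frac{i^2J^2C_1^2n^{2r}}{2k}\Big)\le n^\iota\exp(LJ|y|). \tag{S6}$$
The same bound holds with one factor omitted. It follows that
$$\mathbb E|\tilde e+\Gamma-e|^L\lesssim n^{-Lr+\iota}\le n^{-1/2}.$$
Truncating a number $u$ to $[0,1]$ changes it by at most $c_0^{1-L}|u-e|^L$. Truncation therefore adds $O(n^{-1/2})$ to $\mathsf W$.

*Variance.* Resampling an observation in block $j$ changes $\Gamma(x)$ by at most $Ck^{-1}\mathbf 1(x\in I)\sum_l\Pi_l^{(-j)}(x)$, where the superscript omits that block. The set $I$ is independent of these products. By the Cauchy–Schwarz inequality, Lemma S1(b) and (S6),
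$$\mathbb E\Big(\int_I\Pi_l^{(-j)}dx\Big)^2\le\mathbb E|I|^2\ \sup_x\mathbb E\{\Pi_l^{(-j)}(x)\}^2\lesssim m^{-2}n^\iota.$$
The expected conditional variance of $\int\Gamma f\,dx$ is thus $O(n^{\iota-1})$.

Combining these bounds with (S4) and (S5), we obtain
$$\mathsf W\lesssim(n^{1-2r}\log n)^{-\gamma/d}+n^{-1/2+\iota/2}.$$
The first term equals $n^{-1/2+\iota}(\log n)^{-\gamma/d}$ and dominates. With (S3), this proves part (c) for the remaining $r>0$.

### S4.4 Sequential weights

For $r=0$, we must bring the interpolators into $[0,1]$ without adding bias. This is a Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005), and we give a direct construction.

Use $K=\lceil\log^2n\rceil$ blocks of sizes $m_j=\lfloor n/(4j^2)\rfloor$. For large $n$, every $\mathbb EF_j(x)$ lies in $[3c_0/4,1-3c_0/4]$. Fix $x$, and put $u=c_0/2$ and $\varepsilon=c_0/(16C_1^2)$. Starting from $W_0=0$ and $G_0=G_0'=u$, define
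$$\omega_j=\min\{1-W_{j-1},\ \varepsilon G_{j-1},\ \varepsilon G'_{j-1}\},\qquad W_j=W_{j-1}+\omega_j,$$
$$G_j=G_{j-1}+\omega_j(F_j-u),\qquad G'_j=G'_{j-1}+\omega_j(1-u-F_j).$$
Let $\hat e$ be the truncation of $\sum_{j\le K}\omega_jF_j$.

Both $G_j$ and $G'_j$ stay positive, and their sum is at most one. If $W_K=1$, then $G_K=\sum_j\omega_jF_j=1-G'_K$, so truncation is inactive.

The weight $\omega_j$ is determined by earlier blocks. Using $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$, we get
$$\mathbb E(G_j^{-1}\mid\text{earlier blocks})\le G_{j-1}^{-1}\Big(1-\frac{c_0\omega_j}{8G_{j-1}}\Big),$$
and likewise for $G'_j$.

Let $\Phi_j=1/G_j+1/G'_j\ge1$. The event $\{W_j<1\}$ is determined by earlier blocks, and on it $\omega_j=\varepsilon\min(G_{j-1},G'_{j-1})$. The larger reciprocal makes up at least half of $\Phi_{j-1}$. With $\lambda=1-c_0\varepsilon/16$, it follows that
$$\mathbb E\{\Phi_j\mathbf 1(W_j<1)\}\le\lambda\,\mathbb E\{\Phi_{j-1}\mathbf 1(W_{j-1}<1)\}.$$
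Hence $\mathbb P(W_j<1)\le4\lambda^j/c_0$.

Since $\omega_j$ is independent of $F_j$ and vanishes when $W_{j-1}=1$,
$$|\mathbb E\hat e-e|\lesssim\sum_j\lambda^jm_j^{-\gamma/d}+\lambda^K\lesssim n^{-\gamma/d}.$$
Resampling in block $j$ changes $\hat e(x)$ only if $x\in I$ and $W_{j-1}(x)<1$. The set $I$ is independent of earlier blocks. The Cauchy–Schwarz argument of Section S4.3 bounds the variance of $\int\hat ef\,dx$ by $C\sum_j\lambda^j/m_j\lesssim1/n$. Thus $\mathsf W\lesssim\phi_n(0)$, which completes the upper bounds. $\square$

## S5 Proof of Theorem 3: lower bounds

### S5.1 Reduction to imitation

Fix $\theta$ from Assumption 4, and consider propensity scores equal to $1/2$ outside $\mathcal Q$. On $\mathcal Q$ we have $\delta^*(x,z)=z$. Hence $B(\delta^*\circ e)-B(e)$ does not depend on the values of $e$ there, and the same $(\eta,\alpha)$ works for all these scores.

The density of $\nu$ is bounded below. For any $|f|\le1$, Proposition 1 therefore provides a $\rho$ with $\mathcal L_\rho(\pi)\gtrsim\{\int_{\mathcal Q}(e-\pi)f\,dx\}_+$ for all $\pi$. Applying this to $f$ and $-f$ gives
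$$\mathsf C\gtrsim\sup_e\mathbb E\int_{\mathcal Q}|\hat\pi-e|\,dx,\qquad \mathsf A\gtrsim\sup_e\sup_{|f|\le1}\mathbb E\Big|\int_{\mathcal Q}(e-\hat\pi)f\,dx\Big|. \tag{S7}$$

Divide $\mathcal Q$ into cubes of side $h$. Let $\varphi_j\in[0,1]$ be a rescaled fixed smooth bump, supported inside cube $j$ and equal to one on its concentric core of side $h/2$. For independent uniform signs $\sigma_j$, put
$$e=\frac12+\tau\sum_j\sigma_j\varphi_j.$$
This belongs to $\mathcal E_\gamma$ if $\tau\le\min(c_2h^\gamma,1/4)$ for a small constant $c_2$.

Let $T_j\in[-1/2,1/2]$ be the average of $\hat\pi-1/2$ over core $j$. Expectations below also average over the signs and a uniformly chosen index $j$, which we suppress. Taking $f=\sigma_j$ on core $j$ and zero elsewhere in (S7) gives
$$\mathsf C\gtrsim\mathbb E|T-\tau\sigma|,\qquad \mathsf A\gtrsim\tau-\mathbb E(\sigma T). \tag{S8}$$

The law of $(S,SY)$ given $(X,Z)$ does not depend on $e$. The posterior mean of $\sigma_j$ is therefore $\tanh\Lambda_j$, where
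$$\Lambda_j=\sum_{i=1}^n(2Z_i-1)\operatorname{artanh}\{2\tau\varphi_j(X_i)\}.$$
Put $k=nh^d/c_0$. Given the signs, the summands are independent, bounded by $3\tau$, and nonzero with probability at most $k/n$. Their sum has absolute mean at most $6k\tau^2$ and variance at most $9k\tau^2$. Conditioning on the data yields
$$\mathbb E(\sigma T)\le\mathbb E(|T||\Lambda|),\qquad \mathbb E|T-\tau\sigma|\ge\tau(1-\mathbb E|\Lambda|). \tag{S9}$$

### S5.2 The separate minimax rates

Take $\tau=c_2h^\gamma$ with $k\tau^2$ a small constant. Then $\mathbb E|\Lambda|\le1/2$, so (S8) and (S9) give $\mathsf C\gtrsim\tau\asymp n^{-r^*}$.

Next take a single cube, with $\tau$ a small multiple of $n^{-1/2}$. Let $f$ in (S7) be the indicator of its core. Then $\mathsf A\gtrsim\mathbb E|T-\tau\sigma|\gtrsim n^{-1/2}$.

Finally take $\tau=c_2h^\gamma$ and $1/6\le k\le1/3$. Then $\mathbb E(|T||\Lambda|)\le3k\tau/2\le\tau/2$, so $\mathsf A\gtrsim n^{-\gamma/d}$. This proves the lower bounds in (a), and (b) for $r=0$.

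### S5.3 The trade-off

Suppose that $\mathsf C=O(n^{-r})$ with $0<r\le r^*$. For a small constant $\zeta'$, choose $h$ so that $k$ lies between one half and one times $\zeta'n^{2r}/\log n$. Then
$$\tau=c_2h^\gamma\asymp(n^{1-2r}\log n)^{-\gamma/d}=o(n^{-r}).$$
By (S8), $\mathbb E|T|\le C_2n^{-r}$ for large $n$, with $C_2$ independent of $\zeta'$.

Set $t=\tau n^r/(4C_2)$. We have $6k\tau^2\le t/2$ for large $n$, so Bernstein's inequality gives
$$\mathbb P(|\Lambda|>t)\le2\exp\Big(-\frac{t^2}{72k\tau^2+8\tau t}\Big).$$
Here $t^2/(k\tau^2)\ge\log n/(16C_2^2\zeta')$, and $t/\tau$ grows like $n^r$. For small $\zeta'$ and large $n$, the probability is at most $2n^{-2}$.

Since $|T|\le1/2$ and $|\Lambda|\le3n\tau$,
$$\mathbb E(|T||\Lambda|)\le t\,\mathbb E|T|+\frac{3\tau}{n}\le\frac\tau2.$$
By (S8) and (S9), $\mathsf A\gtrsim\tau$. Together with the bound $\mathsf A\gtrsim n^{-1/2}$, this proves (b). $\square$
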